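# Exact Onset of Synchronization in Feedback Ising Neural Networks on Sparse Heterogeneous Graphs at Weak Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback between activity and excitability can make an Ising neural network oscillate. On heterogeneous graphs this transition has been located only within a mean-field approximation. We treat the stochastic model itself on quenched sparse random graphs, in the infinite-size limit and for small feedback strength $c$. For every degree distribution with a finite moment of order above two and $\alpha=\langle k^2\rangle/\langle k\rangle>2$, we prove that synchronization sets in exactly at $(\alpha-1)\tanh\beta_c=1$. For $\beta<\beta_c$ the network relaxes to the paramagnetic state. For $\beta$ in an interval above $\beta_c$, and an initial field that is not too small, it oscillates forever, with an amplitude that stays positive as $c\to0$. If the fourth moment is finite, the oscillation approaches the van der Pol relaxation cycle, with explicit amplitude and period, as $c\to0$ and then $\beta\downarrow\beta_c$. For a family of bimodal graphs at lower temperature, we prove that a fully active initial state leads to phase separation instead.

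## I. Introduction

Neuronal populations generate collective rhythms although each cell is noisy and has few contacts compared with the size of the network. Most solvable models of these rhythms replace the wiring by an average. It is therefore natural to ask which of their predictions survive on an actual sparse graph.

In the feedback Ising model [1,2], the external field decreases at a rate proportional to the magnetization. The model has been fitted to recordings of the resting brain [3]. Related mechanisms are understood rigorously on the complete graph [4,5], and in one dimension when the temperature vanishes as the system grows [6].

Poggialini, Topal, Lombardi and De Martino [7] studied the model on heterogeneous random graphs in a Curie–Weiss approximation. Linearizing the approximate equations, they obtained a Hopf line that tends to $\beta=1/\alpha$ at weak feedback, where $\alpha=\langle k^2\rangle/\langle k\rangle$. They also found a phase-separated fixed point, and they left the treatment of quenched graphs open.

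Here we remove the approximation in the regime of weak feedback, and we control the nonlinear dynamics for all times. Assuming $\alpha>2$ and a finite degree moment of order above two, we obtain three results.

1. Oscillations begin exactly at $(\alpha-1)\tanh\beta_c=1$, the equilibrium critical point [8,9]. They are absent for $\beta<\beta_c$, and they persist forever in an interval above $\beta_c$ unless the initial field is very small (Theorem 1). In particular, the instability predicted for $1/\alpha<\beta<\beta_c$ does not lead to sustained oscillations.
2. With a finite fourth moment, the waveform, amplitude and period near onset have closed asymptotic forms (Theorem 2).
3. Phase separation occurs on suitable quenched bimodal graphs (Theorem 3). Hence the interval in Theorem 1 cannot in general be replaced by all $\beta>\beta_c$.

We know of no earlier proof of sustained oscillations in this model at fixed temperature and bounded mean degree.

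The main difficulty is that a tree has many Gibbs states, and the feedback might stall in one with zero magnetization. We exclude this with a decorrelation estimate for processes built from independent noise on a Galton–Watson tree. It is a counterpart of bounds known for regular trees [10,11]. We combine it with Holley's free-energy method [12], used as in the theory of locally stationary distributions [13]. To obtain a free-energy barrier we follow an unstable branch by proportional control, an idea taken from control-based continuation [14].

Section II defines the model and proves the three theorems. Section III lists what remains open. The Appendices contain the infinite-size limit and the decorrelation estimate.

## II. Results

Each node of a graph $G_N$ carries a spin $s_i=\pm1$ and a Poisson clock of rate one. When its clock rings, $s_i$ is redrawn with mean $\tanh(\beta\sum_{j\sim i}s_j+\beta h)$. The field obeys
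$$\dot h=-c\,m,\qquad m=\frac1N\sum_i s_i. \tag{1}$$
This is the model of Ref. [7], with the feedback applied in continuous time. The initial spins are i.i.d. with arbitrary mean, and $h(0)$ is deterministic.

We assume that $G_N$ converges locally in probability to a Galton–Watson tree $\mathcal T$. Its root $o$ has degree distribution $p_k$, with mean $z$. Every other node has $D$ children, where $\mathbb P(D=k-1)=kp_k/z$. This covers Erdős–Rényi graphs and configuration models. Throughout,
$$\alpha>2,\qquad \langle k^{2+\delta}\rangle<\infty\quad\text{for some }\delta\in(0,1],$$
and we write
$$\nu=\mathbb ED=\alpha-1,\qquad \theta=\tanh\beta,\qquad \epsilon=\nu\theta-1,\qquad b=\beta h.$$

Appendix A shows that, as $N\to\infty$, the magnetization and the field converge in probability at each time to deterministic functions. From now on $m(t)$ and $h(t)$ denote these limits. They solve Eq. (1) with $m(t)=\mathbb Es_o(t)$, computed for Glauber dynamics on $\mathcal T$ in the field $h(\cdot)$.

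Let $\pi_b^\pm$ be the plus and minus Gibbs states on $\mathcal T$, and let $m^\pm(b)$ be their mean root magnetizations. The spontaneous magnetization is $m_s=m^+(0)$. "Small $c$" means below a positive bound that may depend on $(p_k)$, $\beta$ and $h(0)$.

### A. Cavity theory and exact phase boundary

**Theorem 1.** *Define $\beta_c$ by*
$$\boxed{(\alpha-1)\tanh\beta_c=1.} \tag{2}$$

*(a) If $0<\beta<\beta_c$ and $c$ is small, then $m(t)\to0$ and $h(t)\to0$. If $\beta=\beta_c$, then $\limsup_{t\to\infty}(|m|+|h|)\to0$ as $c\to0$.*

*(b) There is $\epsilon_0>0$, depending only on $(p_k)$, with the following property. Let $0<\epsilon<\epsilon_0$ and $|h(0)|\ge\epsilon^2$. For all small $c$ there are a sign $\sigma$ and an infinite sequence of times $t_j$ such that*
$$\sigma(-1)^jm(t_j)\ge m_s>0,\qquad \sigma(-1)^jh(t_j)\ge h_0,\qquad C_0^{-1}\le c\,(t_{j+1}-t_j)\le C_0.$$
*The constants $h_0,C_0>0$ do not depend on $c$ or $j$.*

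#### 1. Comparison with the extremal states

In a prescribed field, Glauber dynamics is monotone in the field and in the initial spins. At constant $b$, Gibbs states are stationary, and the process started from all spins up decreases to $\pi_b^+$. The function $m^+$ is increasing and right-continuous, and $m^-(b)=-m^+(-b)$.

Put $\varphi(x)=\operatorname{artanh}(\theta\tanh x)$. We use the following result of Dembo and Montanari [15, Lemma 2.3]. If $b>0$ and $\mathbb ED<\infty$, the distributional recursion $x=b+\sum_{i\le D}\varphi(x_i)$ has a unique fixed point on $[0,\infty)$, and iteration from $0$ converges to it.

Free and plus boundary conditions therefore have the same limit when $b>0$. It follows that $m^+$ is continuous on $[0,\infty)$. By Griffiths' inequality, the equilibrium magnetization on $G_N$ tends to $m^+(b)$ for $b>0$.

**Lemma 1.** *For $c\le1$ we have $|b(t)|\le b_{\max}$, with $b_{\max}$ independent of $c$ and $t$. For every $\zeta>0$ there is $T$ such that, for small $c$ and all $t\ge T$,*
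$$m^-(b(t)-\zeta)-\zeta\le m(t)\le m^+(b(t)+\zeta)+\zeta.$$

*Proof.* We have
$$\dot m=-m+\mathbb E\tanh\Big(b+\beta\sum_{v\sim o}s_v\Big). \tag{3}$$
Choose $b_1\ge|b(0)|$ with $\langle\tanh(b_1-\beta k)\rangle\ge1/2$. After two time units with $b\ge b_1$, the magnetization is positive. By symmetry, $b_{\max}=b_1+2\beta$ works.

Next fix a finite grid of mesh $\zeta/2$ covering the relevant fields. If $\beta cT\le\zeta/2$, the field on $[t-T,t]$ stays below a grid point $b'\le b(t)+\zeta$. So $s(t)$ is dominated by the process run from all spins up for time $T$ at field $b'$. For large $T$, the magnetization of that process is at most $m^+(b')+\zeta$ at every grid point. The lower bound is symmetric. ∎

#### 2. Accessible states and cavity equations

A *state* is a law of $(\mathcal T,o,s)$. It is a *factor* if the spins are an isomorphism-equivariant function of the tree and of i.i.d. marks on its nodes. It is *accessible* if it is a local weak limit of factors. Accessible states are unimodular and form a compact set. They include the time-$t$ state in any deterministic field, and hence $\pi_b^\pm$.

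An *edge function* $f_e$ is an equivariant function of the tree, the spins and a directed edge $e$. Its mean is $\mathbb Ef=z^{-1}\mathbb E\sum_{v\sim o}f_{v\to o}$. Under this mean, the trees behind and in front of $e$ are independent Galton–Watson trees with offspring $D$.

Let $\bar e$ be the reverse of $e$, and define the non-backtracking operator
$$(Bf)_{v\to w}=\sum_{v'\sim v,\ v'\ne w}f_{v'\to v}.$$
It is symmetric for the bilinear form $\mathbb E[f_eg_{\bar e}]$. Set
$$W=\lim_n\nu^{-n}B^n1,\qquad W^*=\sup_{n\ge0}\nu^{-n}B^n1,$$
$$\ell(f)=\mathbb E[f_eW_{\bar e}],\qquad \|f\|=\mathbb E|f|+\ell(|f|).$$
For $\lambda>1$, the condition $D\in L^\lambda$ implies $\mathbb EW=1$ and $W^*\in L^\lambda$ (Ref. [16] and Doob's inequality). Thus $\ell$ is a probability average, and $BW=\nu W$ gives $\ell(Bf)=\nu\ell(f)$. On functions of the tree behind $e$, $\ell$ coincides with $\mathbb E$.

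**Lemma 2.** *There are $C<\infty$ and $\rho<1$, depending only on $(p_k)$, such that in every accessible state, for every edge function with $|f|\le1$ and every even $n$,*
$$\|\nu^{-n}B^nf-\ell(f)W\|\le C\rho^n.$$

The proof is in Appendix B. The bound does not involve the range of dependence of $f$, which makes it usable at arbitrarily late times.

Now take an accessible state that is Gibbs at field $b$, conditionally on $\mathcal T$. Condition on the spins outside a large ball around an edge. By backward martingale convergence, the conditional law of the two endpoint spins converges as the ball grows, and so do the two cavity fields. The limits are edge functions satisfying
$$x=b+By,\qquad y=\varphi(x),\qquad m=\mathbb E\tanh\Big(b+\sum_{v\sim o}y_{v\to o}\Big). \tag{4}$$
They lie between the cavity fields of $\pi_b^-$ and $\pi_b^+$, and $|y|\le\beta$. *Messages from different branches need not be independent.*

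Let $\psi(x)=\theta x-\varphi(x)$. This function is odd, increasing, $1$-Lipschitz and convex on $[0,\infty)$. It satisfies $|\psi(x)|\le C\min(|x|,|x|^3)$. Applying $\ell$ to Eq. (4) gives
$$\theta b+\epsilon\,\ell(y)=\ell(\psi(x)). \tag{5}$$

#### 3. Equation of state near the critical point

In this subsection $\epsilon>0$ is small, $C$ depends only on $(p_k)$ and $\delta$, and $o(\cdot)$ refers to $\epsilon\to0$. Put
$$m_0=\epsilon^{2/\delta},\qquad b_0=\epsilon^2m_0^2.$$

We begin with the plus state at a field $b'\in(0,1]$. Its cavity field $\bar x\ge b'$ depends only on the tree behind the edge. With $X=\mathbb E\bar x$, Eq. (4) gives
$$b'+\epsilon X=\nu\,\mathbb E\psi(\bar x),\qquad m^+(b')\ge X/C. \tag{6}$$
Iterating $\bar x\le b'+\theta B\bar x$ yields
$$\bar x\le(1+\epsilon)^n\big[(n+1)XW^*+\nu^{-n}|B^n(\bar x-X)|\big].$$

Suppose $D\in L^\lambda$ with $1<\lambda\le3$. Then $\bar x\le1+\beta D$ lies in $L^\lambda$. Given the first $n$ generations, $B^n(\bar x-X)$ is a sum of i.i.d. centered terms. By the Marcinkiewicz–Zygmund inequality, its $L^\lambda$ norm is at most $C\nu^{n/\min(\lambda,2)}\|\bar x\|_{L^\lambda}$. Taking $n$ large, we obtain, uniformly in $b'$ and small $\epsilon$,
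$$\mathbb E\bar x^\lambda\le CX^\lambda,\qquad (\bar x/X)^\lambda\ \text{is uniformly integrable}. \tag{7}$$
With $\lambda=1+\delta$, Eq. (6) gives $\epsilon X\le CX^{1+\delta}$. Letting $b'\downarrow0$,
$$m_s\ge\epsilon^{1/\delta}/C>2m_0. \tag{8}$$

**Lemma 3.** *For small $\epsilon>0$, every accessible Gibbs state has the following properties.*

*(i) If $b\le-b_0$, then $m=m^-(b)$ or $m\ge|b|/(C\epsilon)$. The spin-reversed statement holds for $b\ge b_0$.*

*(ii) If $m_0\le m+b\le2m_0$, then $b\le-\epsilon m_0/C$.*

*Proof.* Let $p$ and $q$ be the positive and negative parts of $y$, and let $a=\ell(p)$.

Suppose $0\le f\le\beta$ and $f\le\theta(Bf+b')$ with $b'\ge0$. Given $\eta\in(0,1/2]$, iterate this inequality and apply Lemma 2 with a suitable even $n\le C\ln(1/\eta)$. The result is
$$f\le\eta^{-C\epsilon}\big[\ell(f)W+nb'W^*+r\big],\qquad r\ge0,\quad\|r\|\le\eta^2. \tag{9}$$
This applies to $p$ and $q$ with $b'=|b|$. When $b\le0$, it also applies to $p$ with $b'=0$.

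*Step 1: one sign dominates.* We claim that if $a\ge b_0^2$ and $|b|\le\sqrt\epsilon\,a$, then
$$\|q\|=o(a),\qquad a/C\le m\le Ca,\qquad \ell(|\psi(x)|)\le Ca^{1+\delta}. \tag{10}$$
Take $\eta=b_0^2$, so that $\eta^{-C\epsilon}=1+o(1)$ and $n|b|=o(a)$. Equation (9) gives $\ell((p-aW)_+)=o(a)$. Since $\ell(p-aW)=0$,
$$\ell(|p-aW|)=o(a),\qquad\text{and hence}\qquad \ell(W1_{p=0})=o(1).$$
Multiply Eq. (9) for $q$ by $1_{p=0}$ and apply $\ell$. This gives $\ell(q)\le o(1)\ell(q)+o(a)$. Using Eq. (9) once more, $\|q\|=o(a)$.

Let $k_e$ be the degree of the head of $e$. By Eq. (4),
$$z\,\mathbb E\Big[\frac{\tanh p_e}{k_e}\Big]-|b|-z\mathbb Eq\ \le\ m\ \le\ |b|+z\mathbb Ep. \tag{11}$$
The right side is at most $Ca$ by Eq. (9). For large $C$, the event $\mathcal A=\{W_{\bar e}\ge1/2,\ k_e\le C\}$ has positive probability, and it is independent of $W_e$. Thus $\mathbb E[p1_{\mathcal A}]\ge a\mathbb P(\mathcal A)-2\ell(|p-aW|)$, and the left side is at least $a/C$.

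Finally, Eq. (9) gives $|x|\le Ca(1+BW^*)+r'$ with $\ell(r')\le Ca^2$. Since $BW^*\in L^{1+\delta}$, the last bound in Eq. (10) follows from the properties of $\psi$.

*Step 2: proof of (i).* Let $b\le-b_0$. If $a=0$, sending $\eta\to0$ in Eq. (9) shows that $p=0$. The messages are then squeezed between those of the minus and free boundary conditions, so $m=m^-(b)$.

Suppose $a>0$. Applying $\ell$ to $p\le\theta Bp-\theta|b|1_{p>0}$ gives
$$\ell(1_{p>0})\le\frac{\epsilon a}{\theta|b|}.$$
Use Eq. (9) with $b'=0$ and $\eta=\min(a,1)/2$, multiply by $1_{p>0}$, and apply $\ell$. Since $\eta^{2-C\epsilon}\le a/2$, Hölder's inequality yields
$$\tfrac12\eta^{C\epsilon}\le\ell(W1_{p>0})\le C(\epsilon a/|b|)^{\delta/(1+\delta)}.$$
Hence $|b|\le C\epsilon a\,\eta^{-C\epsilon}$. As $|b|\ge b_0$, this forces $a\ge b_0^2$. Then $\eta^{-C\epsilon}\le2$, so $|b|\le C\epsilon a$. Step 1 now gives $m\ge a/C\ge|b|/(C\epsilon)$.

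*Step 3: proof of (ii).* By Eq. (8), the first alternative in (i) is impossible for either sign of $b$. So $|b|\le b_0+C\epsilon|m|$, which gives $|b|\le C\epsilon m_0$.

Equation (9) with $\eta=b_0^2$ shows that $\mathbb Ep\le2a+o(m_0)$. By Eq. (11), $a\ge m_0/C$. Step 1 therefore applies, and it gives $a\le Cm_0$. Now Eq. (5) yields
$$\theta b\le-\epsilon a/2+Ca^{1+\delta}\le-\epsilon a/4,$$
because $a^\delta\le C\epsilon^2$. ∎

#### 4. Dissipation and free-energy barrier

The limiting dynamics depends only on $\mathcal T$. We may therefore fix an auxiliary deterministic sequence $G_N\to\mathcal T$ with bounded mean square degree, such as a typical realization of the erased configuration model.

Let $\pi_b^N$ be its Gibbs measure. Let $P_t^N$ be the law of its Glauber dynamics in a deterministic, piecewise continuous field $b(\cdot)$. Define the excess free energy
$$\Psi(t)=\limsup_N\frac1N\mathrm{KL}(P_t^N\,|\,\pi_0^N)\in[0,\ \ln2+\beta z].$$

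Let $U_i$ be the heat-bath update of spin $i$ at field $b$. Enumerate the indicators $g_1,g_2,\dots$ of finite rooted balls with spins. For a state and a field, set
$$\Delta=\sum_j2^{-j}\big(\mathbb E[U_og_j-g_j]\big)^2.$$
This is continuous in the state and the field. If $\Delta=0$, the root spin has the Gibbs conditional law. By unimodularity so does every spin, and the state is Gibbs.

By convexity, the derivative of $\mathrm{KL}(P|\pi_b^N)$ in the direction $PU_i-P$ is at most
$$\mathrm{KL}(PU_i|\pi_b^N)-\mathrm{KL}(P|\pi_b^N)=-\mathrm{KL}(P|PU_i)\le-2\|P-PU_i\|_{\rm TV}^2.$$
Sum over $i$, apply Cauchy–Schwarz, integrate in time and let $N\to\infty$. For $t<t'$ we get
$$\Psi(t')+\int_t^{t'}\Delta\le\Psi(t)+\int_t^{t'}b\,dm. \tag{12}$$
The last integral converges because $\dot m$ is the mean of a bounded local function, as in Eq. (3).

Among accessible Gibbs states with $m+b=w$, let $\hat b(w)$ be the largest field if $w\le m_s$, and the smallest if $w>m_s$. The next proof shows that such states exist for almost every $w$ needed.

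**Lemma 4.** *At every time,*
$$\Psi(t)\ge\int_{m_s}^{m(t)}\hat b(w)\,dw.$$
*For small $\epsilon>0$, $m(t)=m_0$ implies $\Psi(t)\ge4b_0$.*

*Proof.* After time $t$, replace the feedback by the control $b=w-m$. Here the target $w$ moves linearly from $m(t)$ to $m_s$ over a duration $t_*$. This control is well posed by Appendix A. It starts from $b=0$ and keeps $|b|\le2$.

Since $dm=dw-db$, we have $\int b\,dm\le\int b\,dw$. By Eq. (12) and $\Psi\ge0$,
$$\int_t^{t+t_*}\Delta\le\Psi(t)+\int_{m(t)}^{m_s}b\,dw.$$
The right side is bounded uniformly in $t_*$. Along a sequence $t_*\to\infty$, we therefore have $\Delta\to0$ at almost every value of $w$. At such a value, every limit point is an accessible Gibbs state with $m+b=w$. Fatou's lemma proves the first claim.

Lemma 3(i) gives $\hat b\le b_0$ on $[0,m_s]$, since a larger field forces $m+b>m_s$ or $m+b<0$. With Lemma 3(ii), $m(t)=m_0$ implies $\Psi(t)\ge\epsilon m_0^2/C-b_0\ge4b_0$. ∎

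#### 5. Sustained oscillations: proof of Theorem 1(b)

Fix a small $\epsilon>0$ and return to the feedback (1). With $F=\Psi-bm$, Eq. (12) becomes
$$F(t')+\int_t^{t'}\Delta\le F(t)-\int_t^{t'}m\,db=F(t)+\beta c\int_t^{t'}m^2. \tag{13}$$

Take $0<\zeta<m^+(b_0)-m_s$, and take $T$ from Lemma 1. Call a time $t\ge T$ *positively saturated* if
$$b(t)\ge b_0,\qquad m(t)\ge m^+(b(t))-\zeta.$$
Define negative saturation by spin reversal. Below, $\omega$ denotes any quantity that tends to zero with $\zeta$, uniformly in time and in small $c$.

*Step 1: a saturated state has almost minimal free energy.* At a positively saturated time, both $P_t^N$ and $\pi^N_{b(t)}$ are dominated by the comparison process of Lemma 1, run on $G_N$. The three limiting magnetizations differ by $\omega$. Monotone couplings therefore join $P_t^N$ to $\pi_{b(t)}^N$ with an expected fraction $\omega$ of disagreements.

The entropies per node then differ by at most the binary entropy of this fraction. The mean energies per node differ by at most a constant times its square root. Since $N^{-1}\mathrm{KL}(\pi_b^N|\pi_0^N)\to bm^+(b)-\int_0^bm^+$, we obtain
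$$F(t)\le-\int_0^{b(t)}m^+(b')\,db'+\omega. \tag{14}$$

*Step 2: after positive saturation, $m>m_0$ until $b=-2b_0$.* While $m\ge m_0$, the field decreases. As long as $b\ge0$, Lemma 1 gives $m\le m^+(b)+\omega$, so Eq. (13) preserves Eq. (14). Once $b\in[-2b_0,0]$, Eq. (13) gives $F\le2b_0+\omega$.

Suppose $m$ reaches $m_0$ in either range. Since $m^+\ge m_s>m_0$ on $[0,\infty)$, we would have $\Psi=F+bm_0\le2b_0+\omega$. For small $\zeta$ this contradicts Lemma 4. Hence $b$ reaches $-2b_0$, within a time $(b_{\max}+2b_0)/(\beta cm_0)$.

*Step 3: if $b(t_0)\le-2b_0$, negative saturation occurs by time $t_0+S/c$, where $S=b_{\max}/(\beta b_0)$.* By Lemma 3(i) and compactness, there is $\Delta_0>0$ such that every accessible state with $b\in[-b_{\max},-b_0]$ and $\Delta<\Delta_0$ satisfies
$$m\le m^-(b)+\zeta\qquad\text{or}\qquad m\ge b_0.$$
By Eq. (13), the integral of $\Delta$ over $[t_0,t_0+S/c]$ is bounded independently of $c$ and $t_0$. So the times in this window with $t<T$ or $\Delta\ge\Delta_0$ have total length at most a constant $T'$.

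Suppose the window contains no negatively saturated time. Then, as long as $b\le-b_0$,
$$b(t)\le-2b_0-\beta cb_0(t-t_0)+2\beta cT'.$$
If $2\beta cT'<b_0$, the field stays below $-b_0$ throughout the window and ends below $-b_{\max}$. This is impossible.

To conclude, note that $|b(0)|\ge\beta\epsilon^2\ge2b_0$. Step 3 or its mirror image provides a saturated time $t_1$. Let $t_{j+1}$ be the first time after $t_j$ that is saturated with the opposite sign. Steps 2 and 3 show that it exists and that $t_{j+1}-t_j\le C_0/c$. The field must travel at least $2b_0$ at speed at most $\beta c$, which gives the lower bound. Our choice of $\zeta$ gives $|m(t_j)|\ge m_s$, and we take $h_0=b_0/\beta$. ∎

#### 6. The paramagnetic phase: proof of Theorem 1(a)

Let $\nu\theta\le1$. The plus and minus messages satisfy $\mathbb E(y^+-y^-)\le\nu\theta\,\mathbb E(y^+-y^-)$, with strict inequality unless they coincide. So the Gibbs state $\pi_b$ is unique, and $m^+$ is continuous, odd and positive for $b>0$.

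By Lemma 1, $d:=\limsup_{t\to\infty}|b(t)|$ tends to zero with $c$. By monotonicity, $\limsup|m|\le m^+(d)$. This settles the case $\beta=\beta_c$.

Now let $\nu\theta<1$, and suppose $d>0$. Since $\varphi(x)\le\theta x$ for $x\ge0$, we have $m^+(b)\le\chi b$ for $b\ge0$, where
$$\chi=\mathbb E\sum_v\theta^{\operatorname{dist}(o,v)}=1+\frac{z\theta}{1-\nu\theta}.$$
Fix a radius such that the ball $\Lambda$ around $o$ contributes $\chi_\Lambda\ge0.99\chi$ to this sum.

Start from $\pi_{2d}$ and run the dynamics for a time $T$, with field $-d/4$ in $\Lambda$ and $2d$ outside. Let $\pi'$ be the Gibbs state for this field, which is a local tilt of $\pi_{2d}$. Differentiating in the tilt gives
$$\|\pi'-\pi_{2d}\|_{\rm TV}\le Cd|\Lambda|,\qquad \mathbb E\pi'(s_o)=m^+(2d)-\tfrac94d\,(\chi_\Lambda+o(1))\quad(d\to0).$$

Given the tree, let $g(s)$ be the mean of $s_o(T)$ when the initial spins are $s$. Since $\pi'$ is stationary, the final magnetization is at most
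$$\mathbb E\pi'(s_o)+Cd\,\mathbb E\big[|\Lambda|\,(g(+)-g(-))\big].$$
By uniqueness at zero field and dominated convergence, the last expectation vanishes as $d\to0$ and then $T\to\infty$. We can thus fix $T$ so that the final magnetization is at most $-\chi d/5$ for all small $d$.

At late times $|b|\le2d$ and $|m|\le2\chi d$, and the state is asymptotically dominated by $\pi_{2d}$. If $8\beta c\chi T\le1$, then $b(t)\le-d/2$ implies $b\le-d/4$ on $[t-T,t]$. The comparison above then gives $m(t)\le-\chi d/6$. Hence $\liminf b\ge-d/2$, and by symmetry $\limsup b\le d/2$. This contradicts the definition of $d$. So $d=0$, and $m\to0$ as well. ∎

#### 7. Application to Erdős–Rényi, power-law and log-normal graphs

For an Erdős–Rényi graph with $z>1$, Eq. (2) reads $z\tanh\beta_c=1$. At $z=4$ this gives $\beta_c\approx0.255$, against the mean-field value $0.2$. This is consistent with the absence of a limit cycle in the simulation of Ref. [7] at $\beta=0.24$ and $c=0.1$. Provided $\alpha>2$, Theorem 1 also covers log-normal degrees and power laws with any exponent above $3$.

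### B. Relaxation cycle

Assume now that $\langle k^4\rangle<\infty$, and take $\delta=1$. Define
$$\boxed{m_\epsilon=z\sqrt{\frac{3\epsilon}{(\nu^2-1)\,\mathbb EW^3}},\qquad \mathcal P=(3-2\ln2)\,\frac{\nu\epsilon}{\beta zc}.} \tag{15}$$
Put $b_\epsilon=\nu\epsilon m_\epsilon/z$, and use the scaled variables
$$M=m/m_\epsilon,\qquad H=b/b_\epsilon,\qquad \tau=\beta zct/(\nu\epsilon).$$
The feedback becomes $dH/d\tau=-M$. The slow arc of the van der Pol cycle is the solution of
$$H=M^3-M,\qquad dH/d\tau=-M \tag{16}$$
that runs from $M=2/\sqrt3$ to $M=1/\sqrt3$. Its duration is $\int_{1/\sqrt3}^{2/\sqrt3}(3M-1/M)\,dM=\frac32-\ln2$.

**Theorem 2.** *Let $\langle k^4\rangle<\infty$ and $\gamma\in(0,1)$. Take $\epsilon>0$ small, $|h(0)|\ge\epsilon^2$, and then $c$ small. The times in Theorem 1(b) can be chosen so that, for all $j\ge2$,*
$$|2(t_{j+1}-t_j)/\mathcal P-1|\le\gamma.$$
*Moreover, on the first fraction $1-\gamma$ of $[t_j,t_{j+1}]$, the pair $\sigma(-1)^j(M,H)$ stays within $\gamma$ of the arc (16) started at $t_j$.*

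For Erdős–Rényi graphs, Eq. (15) reduces to $m_\epsilon^2=3\epsilon(z-1)/(z+2)$ and $\mathcal P=(3-2\ln2)\epsilon/(\beta c)$.

#### 1. Third-order equation of state

**Lemma 5.** *Fix $R>0$. Uniformly over accessible Gibbs states with $|b|\le Rb_\epsilon$ or $|m+b|\le Rm_\epsilon$, the variables $M$ and $H$ are bounded, and $H=M^3-M+o(1)$ as $\epsilon\downarrow0$.*

*Proof.* We first reduce the second case to the first. By Lemma 3(i), either $|b|\le b_0+C\epsilon|m|$, or $m$ has the sign of $b$ and $|m|=m^+(|b|)$. In the latter situation, Eqs. (6) and (7) give $|b|\le C|m|^3$. Either way, $|b|=O(\epsilon^{3/2})$.

In the first case, $|x|\le\bar x$, where $\bar x$ belongs to the plus state at $b'=Rb_\epsilon$. Jensen's inequality in Eq. (6) gives $b'+\epsilon X\ge X^3/C$, so $X=O(\sqrt\epsilon)$. By Eq. (7), $|x/\sqrt\epsilon|^3$ is uniformly integrable under both $\mathbb E$ and $\ell$.

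Iterate $y=\theta By+\theta b-\psi(x)$ a number $n\asymp\ln(1/\epsilon)$ of times. The terms generated by $\theta b-\psi(x)$ are dominated by those generated by $b'+\psi(\bar x)$, so their total norm is $O(n\epsilon^{3/2})$. Lemma 2 then gives
$$\|y-\ell(y)W\|=o(\sqrt\epsilon),\qquad \ell(|x-\nu\ell(y)W|)=o(\sqrt\epsilon).$$

Expanding the hyperbolic tangent in Eq. (4), with the cubic error controlled by Eq. (7), gives $m=z\ell(y)+o(\sqrt\epsilon)$. Also $\psi(x)\sim\theta(1-\theta^2)x^3/3$ near zero. By uniform integrability, Eq. (5) becomes
$$\frac b\nu+\epsilon\frac mz=\frac{\nu^2-1}{3}\,\mathbb EW^3\Big(\frac mz\Big)^3+o(\epsilon^{3/2}).$$
This is the claim. ∎

#### 2. Slow motion and jumps: proof of Theorem 2

Let $H_f=2/(3\sqrt3)$, and let $M_+(H)$ be the largest root of $M^3-M=H$. Put
$$V_H(M)=\tfrac14(M^2-1)^2-HM.$$
Fix a small $\gamma'>0$. We choose $\epsilon$, then $\zeta$, then $c$ small, so that all errors $\omega$ are $o(1)$ in scaled units.

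By Lemma 5, $m^+(b)/m_\epsilon\le M_+(H)+o(1)$ for $-H_f+\gamma'/2\le H\le2$. By Eq. (8), equality holds up to $o(1)$ when $H\ge0$. In particular, $m_s/m_\epsilon\to1$. Lemmas 4 and 5 then give, for bounded $M$,
$$F/(m_\epsilon b_\epsilon)\ge V_H(M)-o(1).$$

Follow the trajectory after a positively saturated time, from the first instant at which $H\le1$. At that instant $H\ge0$, $M>0$, and Eq. (14) holds. While $M>0$ and $H\ge-H_f+\gamma'$, Lemma 1 gives $M\le M_+(H)+o(1)$. By Eq. (13),
$$F/(m_\epsilon b_\epsilon)\le-\int_0^HM_++o(1)=V_H(M_+(H))+o(1).$$

Thus $V_H(M)\le V_H(M_+(H))+o(1)$. For $H\ge0$, $M_+(H)$ is the unique minimizer of $V_H$ on $[0,\infty)$. It remains a uniformly strict local minimizer down to $H=-H_f+\gamma'$. By continuity of the trajectory, $M=M_+(H)+o(1)$ until that value of $H$ is reached.

Next consider the strip $|H+H_f|\le2\gamma'$. By Lemmas 3(i) and 5, an accessible Gibbs state in this strip either has $m=m^-(b)$, or has $M\ge1/3$ and $H\ge-H_f-\gamma'$. We repeat the compactness argument of Step 3 in Sec. II A 5. Until negative saturation, and outside a set of times whose length is bounded independently of $c$,
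$$M\ge\tfrac14,\qquad H>-H_f-\tfrac32\gamma'.$$
For small $c$, the field therefore cannot leave the strip in either direction before saturation. Saturation must then occur within a scaled time $O(\gamma')$.

By symmetry, every half-cycle with $j\ge2$ starts at $|H|=H_f+O(\gamma')$. It follows the arc (16) and ends with a passage of scaled duration $O(\gamma')$. Taking $\gamma'$ small enough proves the theorem. ∎

### C. Phase separation

Let $m_k(t)$ denote the mean of $s_o(t)$ given that the root has degree $k$.

**Theorem 3.** *Fix positive integers with $\kappa_2>3\kappa_1$. Let the degrees be $k_1=L\kappa_1$ and $k_2=L\kappa_2$ with equal probability, and let $\beta=\lambda/L$. Take $\lambda$ large, and then the integer $L$ large but fixed. There are $h_*<0$ and $m_*>0$ such that, starting from all spins up and $h(0)\ge0$,*
$$\lim_{c\to0}\limsup_{t\to\infty}\big(|h-h_*|+|m_{k_1}+m_*|+|m_{k_2}-m_*|\big)=0.$$

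#### 1. Fixed-point equations

Put $\bar\kappa=(\kappa_1+\kappa_2)/2$ and
$$\Gamma(u,b)=\frac1{2\bar\kappa}\sum_{i=1,2}\kappa_i\tanh(\lambda\kappa_iu+b).$$
We start from the mean-field solution of Ref. [7], given by
$$u_*=\frac{\kappa_2-\kappa_1}{2\bar\kappa}\tanh\frac{\lambda(\kappa_2-\kappa_1)u_*}{2}>0,\qquad b_*=-\lambda\bar\kappa u_*.$$
It satisfies $\Gamma(u_*,b_*)=u_*$, and the two hyperbolic tangents in $\Gamma$ are opposite there.

As $\lambda\to\infty$, we have $\bar\kappa u_*\to(\kappa_2-\kappa_1)/2>\kappa_1$. Both arguments $\lambda\kappa_iu+b_*$ therefore diverge uniformly on $u\in[u_*,1]$, and $\partial_u\Gamma\to0$ there.

Fix a large $\lambda$. Choose $u_0<u_*$ and a compact interval $J\subset(-\infty,0)$ around $b_*$ such that
$$\partial_u\Gamma\le\tfrac12\ \text{ on }[u_0,1]\times J,\qquad \Gamma(u_0,b)>u_0\ \text{ on }J.$$
For $b\in J$, the map $\Gamma(\cdot,b)$ has a unique fixed point $u(b)$ in $[u_0,1]$. It increases continuously with $b$.

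Now let $L\to\infty$. Uniformly in $x$, we have $\varphi(x)/\beta\to\tanh x$ and $\varphi'(x)/\beta\to\operatorname{sech}^2x$. A sum of $k_i-1$ i.i.d. messages of mean $\beta u$ equals $\lambda\kappa_iu+O(L^{-1/2})$ in mean square. One cavity step therefore maps $u$ to $\Gamma(u,b)+o(1)$.

Starting from $u=1$, the iterates stay in $[u_0,1]$. So the plus messages have mean $\beta(u(b)+o(1))$. The class magnetizations in $\pi_b^+$ are then $\tanh(\lambda\kappa_iu(b)+b)+o(1)$, uniformly on $J$.

For $b>b'$ in $J$, interpolate linearly between the two fields and between their plus messages $y$ and $y'$. Removing one incoming message changes $\varphi'/\beta$ by $O(1/L)$, and the remaining messages are independent of it. Hence
$$\mathbb E(y-y')\le\theta(b-b')+\big(\tfrac12+o(1)\big)\mathbb E(y-y').$$
For fixed large $L$, $m^+$ is therefore continuous on $J$ and vanishes at an interior point $b_L=b_*+o(1)$. In $\pi^+_{b_L}$ the two classes have magnetizations $-m_*$ and $m_*$, with $m_*>0$. Set $h_*=b_L/\beta$.

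#### 2. Attraction to the phase-separated state

Suppose two processes are ordered and their fields, which lie in a bounded range, differ by at least $\gamma$ for one time unit. By Eq. (3), their final magnetizations differ by at least $\gamma/C$. In particular, $m^+$ is strictly increasing.

Take $0<\gamma'\ll\gamma$ and then $c$ small. Lemma 1 gives $m<0$ whenever $b\le b_L-\gamma'$, so the field never falls below this value. The state therefore dominates $\pi^+_{b_L-\gamma'}$ at all times.

If $b(t)\ge b_L+\gamma$ and $t\ge1$, it follows that
$$m(t)\ge m^+(b_L-\gamma')+\gamma/C>0.$$
Hence eventually $|b-b_L|\le\gamma$, and Lemma 1 gives $m\le m^+(b_L+2\gamma)+\gamma$.

The state thus dominates $\pi^+_{b_L-\gamma'}$ and has nearly the same magnetization. Its class magnetizations are therefore nearly the same as well. Letting $\gamma\to0$ proves Theorem 3. ∎

## III. Conclusion

At weak feedback, the moment ratio $\alpha$ does control the onset of synchronization on quenched sparse graphs, as Ref. [7] proposed. The exact boundary is $(\alpha-1)\tanh\beta_c=1$. Near onset, and with a finite fourth moment, the period involves only the first two moments of the degree distribution, while the amplitude involves the first four.

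Our statements take $N\to\infty$ before $t\to\infty$, and they require small $c$. We prove perpetual alternation and an asymptotic waveform. We do not prove the existence of an exactly periodic orbit, nor that the bifurcation at fixed $c$ is of Hopf type. The boundary at strong feedback, the full extent of the oscillatory interval, and degree distributions with infinite variance remain open.

## Appendix A: Infinite-size limit

The argument is a standard one for local limits of particle systems [17], with the global feedback added. Give each node an initial spin, a clock, and one uniform variable per ring.

Information reaches a node only along a self-avoiding path whose clocks ring in order. For a fixed path of length $n$, this has probability at most $t^n/n!$. On $\mathcal T$, the expected sum over paths is
$$C_t=1+\sum_{n\ge1}z\nu^{n-1}\frac{t^n}{n!}<\infty.$$
In a deterministic field, $s_o(t)$ therefore depends on finitely many marks, and the time-$t$ state is a factor. By local convergence, empirical averages of bounded local functions on $G_N$ converge in probability to their means on $\mathcal T$.

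Now drive two processes with the same marks and with fields $b$ and $b'$. Every disagreement descends from a ring at which the neighbors agreed but the outcomes differed. Such rings occur at each node at rate at most $|b-b'|$, and later rings are independent of them. Hence
$$|m[b](t)-m[b'](t)|\le C_t\int_0^t|b-b'|.$$
Picard iteration gives a unique global solution of $\dot b=-\beta c\,m[b]$. It does the same for the control $b=w-m[b]$, started at any time.

On $G_N$, compare the feedback process $(m_N,b_N)$ with the process driven by the limiting field $b$. Keep only nodes whose ball of radius $R$ is a tree with at most $R'$ nodes, and only paths inside that ball. The discarded contribution vanishes as $N\to\infty$, $R'\to\infty$ and $R\to\infty$, in this order. The retained path sum per node is asymptotically at most $C_t$. Thus
$$\mathbb E|m_N(t)-m(t)|\le C_t\int_0^t\mathbb E|b_N-b|+o(1).$$
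Gronwall's inequality completes the proof.

## Appendix B: Proof of Lemma 2

*Reduction.* It suffices to prove
$$\big|\nu^{-2j}\,\mathbb E[(B^{2j}f)_e\,g_{\bar e}]-\ell(f)\ell(g)\big|\le C\rho^{2j} \tag{B1}$$
for edge functions $f,g$ of the i.i.d. marked tree with $|f|,|g|\le1$.

Indeed, put $\Xi=\nu^{-2j}B^{2j}f-\ell(f)W$. Choosing $g_{\bar e}=\operatorname{sign}\Xi_e$ gives $\mathbb E|\Xi|\le C\rho^{2j}$. For local $f$ this passes to weak limits, because the law of $\mathcal T$ is fixed and $W$ is an $L^1$ limit of local functions. It then extends to all bounded $f$ by approximation. Since $|\Xi|\le2W^*$, for any $K>0$,
$$\ell(|\Xi|)\le K\,\mathbb E|\Xi|+2\,\mathbb EW^*\,\mathbb E[W1_{W>K}]\le CK\rho^{2j}+CK^{-\delta}.$$
Taking $K=\rho^{-j}$ gives Lemma 2 with a larger $\rho<1$.

*Truncation.* Let $L=\nu^{j/2}$. Let $B_L$ be $B$ with the value set to zero when the tail of the edge has degree above $L+1$. This operator is still symmetric. Put
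$$\mathsf F=(B_L^jf)_e,\qquad \mathsf G=(B_L^jg)_{\bar e},\qquad Z=(B_L^j1)_e,\qquad \bar Z=(B_L^j1)_{\bar e}.$$
Then $|\mathsf F|\le Z$ and $|\mathsf G|\le\bar Z$. Also $\mathbb EZ\le\nu^j$ and $\mathbb EZ^2\le CL\nu^{2j}$.

Since $\mathbb E[D1_{D>L}]\le CL^{-\delta}$, replacing the first term in Eq. (B1) by $\nu^{-2j}\mathbb E[\mathsf{FG}]$ costs at most $CjL^{-\delta}$. Given $j$ generations, $W-\nu^{-j}B^j1$ is a sum of i.i.d. centered terms, so its $(1+\delta)$th absolute moment is at most $C\nu^{-j\delta}$. By symmetry of $B_L$, it follows that $\nu^{-j}\mathbb E\mathsf F-\ell(f)$ is exponentially small, and likewise for $\mathsf G$. It remains to show
$$|\operatorname{Cov}(\mathsf F,\mathsf G)|\le C\sqrt{jL}\,\nu^{3j/2}. \tag{B2}$$

*Orthogonal decomposition.* Realize the rear and front trees of $e$ on two Ulam–Harris trees. Each word carries an independent variable, consisting of its offspring number and its mark. The endpoints of $e$ have depth one.

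Let $R_i$ average over the rear variables of depth greater than $i$, and let $Q_i$ do the same in front. By telescoping, $I-\mathbb E=\Pi+\Pi'$, where
$$\Pi=\sum_{i\ge1}R_i(Q_i-Q_{i-1}),\qquad \Pi'=\sum_{i\ge1}Q_{i-1}(R_i-R_{i-1}).$$
Thus $\operatorname{Cov}(\mathsf F,\mathsf G)=\mathbb E[\mathsf F\,\Pi\mathsf G]+\mathbb E[\mathsf G\,\Pi'\mathsf F]$. We bound the first term. The second is its mirror image with $R_{i-1}$ in place of $R_i$, and the same estimates apply to it.

Write $\mathsf F=\sum_{e'}1_{e'}f_{e'}$, where $e'$ runs over the potential edges $j$ steps behind $e$. The indicator $1_{e'}$ says that $e'$ is present and that the $j$ nodes of the connecting path pass the truncation. It depends only on the variables on that path.

The Hoeffding decomposition splits $L^2$ into orthogonal subspaces indexed by finite sets $S$ of variables. Let $P_{e',e}$ project onto the sets $S$ such that, for some $i\ge1$:

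- the maximal depth of $S$ in front of $e$ is exactly $i$;
- every element of $S$ behind $e$ and off the connecting path has depth at most $i$.

The function $1_{e'}\Pi\mathsf G$ lies in the range of $P_{e',e}$. Therefore $f_{e'}$ may be replaced by $P_{e',e}f_{e'}$, and Cauchy–Schwarz gives
$$|\mathbb E[\mathsf F\,\Pi\mathsf G]|^2\le\Big(\sum_{e'}\mathbb E\big[1_{e'}(P_{e',e}f_{e'})^2\big]\Big)\,\mathbb E\big[Z(\Pi\mathsf G)^2\big]. \tag{B3}$$

*The first factor is at most one.* Given the path and its variables, the subtrees attached to it are independent marked Galton–Watson trees, whether we root at $e$ or at $e'$. The operator $P_{e',e}$ is built from conditional expectations on these subtrees, so it is the same for both rootings. By mass transport, we may root at $e'$ and sum over the edges $e$ lying $j$ steps ahead.

For distinct such edges $e_1,e_2$, the two families of sets $S$ are disjoint. Suppose some $S$ belonged to both, with front depths $i_1\le i_2$. Its element of depth $i_2$ in front of $e_2$ lies behind $e_1$, off the path to $e_1$, at depth greater than $i_2\ge i_1$. This contradicts the second condition for $e_1$. By Bessel's inequality, the first factor is at most $\mathbb Ef^2\le1$.

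*The second factor.* Orthogonality in the front variables gives
$$\mathbb E\big[Z(\Pi\mathsf G)^2\big]=\sum_i\mathbb E\big[Z\,(R_i(Q_i-Q_{i-1})\mathsf G)^2\big].$$
Since $|R_i\mathsf G|\le\bar Z$, each term is at most $\mathbb EZ\,\mathbb E\bar Z^2$. We use this for $i\le j$.

For $i>j$, $Z$ is unaffected by $R_i$ and $R_{i-1}$. By Jensen's inequality, these terms sum to at most $\mathbb E[Z\mathsf G^2]\le\mathbb EZ\,\mathbb E\bar Z^2$. The second factor in Eq. (B3) is therefore at most $C(j+1)L\nu^{3j}$.

This proves Eq. (B2). Dividing by $\nu^{2j}$ leaves $C\sqrt j\,\nu^{-j/4}$, and Eq. (B1) follows. ∎
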